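# On the stability of the pairwise interaction characterization of Hüsler–Reiss distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lalancette (2023) proved that a pairwise interaction model consisting of multivariate Pareto distributions contains only Hüsler–Reiss distributions. We obtain a quantitative version of this theorem. Suppose that a multivariate Pareto distribution is merely within total variation distance $\varepsilon$ of a pairwise interaction distribution with arbitrary measurable statistics. For positive densities with non-bipartite graphs, and under a moment bound of order $\gamma$, its distance to the Hüsler–Reiss family is $O(\varepsilon^{\gamma/(1+\gamma)})$, locally uniformly. The exponent is optimal. Near a Hüsler–Reiss distribution with a bipartite graph, the exact rate is $1/\log(1/\varepsilon)$ if the precision matrix has a positive off-diagonal entry, and there is no stability otherwise.

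## 1 Introduction and main result

Multivariate Pareto distributions are the limit laws of rescaled threshold exceedances (Rootzén and Tajvidi, 2006), and they are the distributions on which the extremal graphical models of Engelke and Hitz (2020) are built. Throughout, $d\ge3$ and $\mathcal L:=(0,\infty)^d\setminus(0,1]^d$.

**Definition 1.** A random vector $Y$ with Borel density $f$ has a *multivariate Pareto* distribution if

- (MP1) $f$ vanishes outside $\mathcal L$;
- (MP2) $f(ty)=t^{-(d+1)}f(y)$ for $y\in\mathcal L$ and $t\ge1$;
- (MP3) $P(Y_k>1)$ does not depend on $k$.

When $f$ is positive on $\mathcal L$, the *graph* of the distribution joins $i$ and $j$ unless $f$ is almost everywhere the product of a function free of $y_i$ and a function free of $y_j$.

**Example 1** (Hüsler–Reiss distributions). The *Hüsler–Reiss* family $\mathcal H$ consists of the multivariate Pareto distributions with density
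$$f(y)\propto\exp\{-\mu^\top\log y-\tfrac12(\log y)^\top\Theta\log y\},\tag{1}$$
where the *precision matrix* $\Theta$ is positive semi-definite and its kernel is spanned by $\mathbf 1=(1,\dots,1)$. The vector $\mu$ is determined by $\Theta$ through (MP2) and (MP3); see Hentschel et al. (2022) and Lalancette (2023). The graph joins $i$ and $j$ when $\Theta_{ij}\ne0$. It is connected, because the kernel is one-dimensional.

**Definition 2.** The class $\mathcal Q$ of *pairwise interaction distributions* consists of all probability distributions on $\mathcal L$ with a density of the form
$$\exp\Big\{-\sum_iS_i(y_i)-\sum_{i<j}\theta_{ij}T_i(y_i)T_j(y_j)\Big\},\qquad y\in\mathcal L,$$
where the $\theta_{ij}$ are real numbers and the $S_i,T_i$ are real measurable functions.

Such densities are standard in high-dimensional graphical modeling (Yang et al., 2015), and $\mathcal H\subset\mathcal Q$. Lalancette (2023, Theorem 1) considers families in $\mathcal Q$ with common statistics $T_i$, in which each pair of variables interacts in at least one member. He shows that if all members are multivariate Pareto, then all are Hüsler–Reiss. He also notes that it is enough for every edge of the interaction graph to lie on an odd cycle. This is the closest earlier work, and we know of no quantitative version of it.

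That theorem requires the model to hold exactly. It leaves open whether well-chosen statistics could approximate a multivariate Pareto distribution much better than any Hüsler–Reiss distribution does. Since $\mathcal Q$ is infinite-dimensional and its statistics have no regularity, the answer does not follow from the exact case. This is a stability problem for a characterization, in the sense of Kagan et al. (1973). One more family is needed to state the answer.

**Example 2** (Bipartite power distributions). A multivariate Pareto distribution is a *bipartite power* distribution if, for some $\alpha>0$ and some partition $V_+\cup V_-$ of $\{1,\dots,d\}$,
$$f(y)\propto\prod_iy_i^{-\mu_i}\,\exp\Big\{-\sum_{i\in V_+,\,j\in V_-}w_{ij}(y_i/y_j)^\alpha\Big\}.$$
These distributions lie in $\mathcal Q$ and have bipartite graphs. In the variables $y_i^{\pm\alpha}$, they have the form of an auto-model of Besag (1974) with gamma conditionals.

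Let $D(P,Q)$ be the $L^1$ distance between the densities of $P$ and $Q$, that is, twice their total variation distance. Distances to a class are infima. For $\gamma>0$, put
$$M_\gamma(P):=E_P\big[(\max_iY_i/\min_iY_i)^\gamma\big],$$
which is finite on $\mathcal H$. Given $P_0\in\mathcal H$, $K>M_\gamma(P_0)$ and $\delta>0$, let $\mathcal N$ be the set of multivariate Pareto distributions $P$ with $D(P,P_0)\le\delta$ and $M_\gamma(P)\le K$. Their densities need not be positive, bounded or continuous. The modulus of stability at $P_0$ is
$$\omega(\varepsilon):=\sup\{D(P,\mathcal H):P\in\mathcal N,\ D(P,\mathcal Q)\le\varepsilon\}.$$

**Theorem 1.** *Let $P_0$ be a multivariate Pareto distribution with a positive density. If $P_0$ is neither Hüsler–Reiss nor bipartite power, then $D(P_0,\mathcal Q)>0$.*

*If $P_0$ is Hüsler–Reiss with precision matrix $\Theta$, fix $\gamma>0$ and $K>M_\gamma(P_0)$. For every sufficiently small $\delta>0$, there is a constant $C$ such that the following hold for all sufficiently small $\varepsilon>0$.*

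*(i) If the graph of $P_0$ is not bipartite, then*
$$\varepsilon^{\gamma/(1+\gamma)}e^{-C\sqrt{\log(1/\varepsilon)}}\le\omega(\varepsilon)\le C\varepsilon^{\gamma/(1+\gamma)}.$$

*(ii) If the graph is bipartite and $\Theta_{ij}>0$ for some $i\neq j$, then*
$$\frac1{C\log(1/\varepsilon)}\le\omega(\varepsilon)\le\frac C{\log(1/\varepsilon)}.$$

*(iii) If the graph is bipartite and $\Theta_{ij}\le0$ for all $i\ne j$, then $\omega(0)>0$.*

The sign condition in (iii) is the extremal total positivity of Röttger et al. (2023). Case (ii) occurs, for instance, on a four-cycle with one small positive entry. The theorem has the following global consequence.

**Corollary 1.** *Let $\mathcal K$ be a $D$-compact set of multivariate Pareto distributions with positive densities and non-bipartite graphs, on which $M_\gamma$ is bounded. There is a constant $C$ such that*
$$D(P,\mathcal H)\le C\,D(P,Q)^{\gamma/(1+\gamma)}\qquad\text{for all }P\in\mathcal K\text{ and }Q\in\mathcal Q.$$

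Indeed, the inequality holds near each point of $\mathcal K\cap\mathcal H$ by (i). Near any other point of $\mathcal K$, the distance to $\mathcal Q$ is bounded below. Finitely many of these neighborhoods cover $\mathcal K$.

Taking $Q=P$ gives an exact characterization. Lalancette's statement for families is recovered at the end of Section 2.1. Theorem 1 follows from the next three results, which carry some additional information and are proved in Section 2.

**Lemma 1.** *A multivariate Pareto distribution $P$ with a positive density satisfies $D(P,\mathcal Q)=0$ if and only if it is Hüsler–Reiss or bipartite power.*

**Lemma 2.** *In cases (i) and (ii) of Theorem 1, put $\zeta:=\varepsilon$ and $\zeta:=1/\log(1/\varepsilon)$, respectively. If $\delta$ is small enough, there is a constant $C$ with the following property. Whenever $P\in\mathcal N$ has density $f$ and $D(P,\mathcal Q)<\varepsilon\le\delta$, some function $f_1$ of the form (1) satisfies (MP2) and*
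$$\int_{\{y\in\mathcal L:\ \max y\le u\min y\}}|f-f_1|\le C(\zeta+u\varepsilon)\qquad\text{for all }u\ge1.\tag{2}$$
*Moreover, $D(P,\mathcal H)\le C(\zeta+\varepsilon^{\gamma/(1+\gamma)})$.*

**Lemma 3.** *The lower bounds in Theorem 1(i)–(iii) hold for every $\delta>0$. If the moment bound is removed from the definition of $\mathcal N$, then $\omega(\varepsilon)$ does not tend to zero as $\varepsilon\downarrow0$, whatever $P_0\in\mathcal H$ is.*

**Remark.**

1. In case (i), the bound (2) is linear in $\varepsilon$ on each fixed cone. The function $f_1$ need not be normalized or satisfy (MP3). Such functions are studied by Ho and Dombry (2019) and Lederer and Oesting (2023).
2. If a random vector has a density as in Definition 2 on all of $(0,\infty)^d$, the laws of its rescaled threshold exceedances lie in $\mathcal Q$. Lemma 1 therefore applies to their multivariate Pareto limits in total variation, when these have positive densities.
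3. The constants are not explicit and depend on $d$. The two bounds in (i) have the same exponent but differ by a subpolynomial factor.
4. Two ideas come from Lalancette's proof: rescaling acts affinely on each $T_i$, and an odd cycle forces the multipliers to equal one. Lemma 6 below is an elementary stability result for Cauchy's equation, in the spirit of Hyers (1941) and Blum et al. (1993).

## 2 Proofs

We work with $x=\log y$, which ranges over $\mathcal X:=\{\max x>0\}$, and put $R(x):=\max x-\min x$. Once an index $i$ is fixed, $(r,z)$ denotes the point with $x_i=r$ and $x_{\setminus i}=z$. Positive constants $c$ and $C$ may change from line to line.

A function $p\ge0$ on $\mathbb R^d$ is *homogeneous* if $p(x+t\mathbf 1)=e^{-t}p(x)$ for all real $t$. The density of $X=\log Y$ extends uniquely from $\mathcal X$ to a homogeneous function. For a Hüsler–Reiss distribution, this function is $p_0=e^{-H_0}$ with
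$$H_0(x)=-\tfrac12\sum_{i<j}\Theta_{ij}(x_i-x_j)^2+\ell^\top x+\text{const},\qquad \ell^\top\mathbf 1=1.\tag{3}$$
Locally uniformly in the coefficients of (3),
$$p_0(x)+|\nabla p_0(x)|\le Ce^{-\max x-cR(x)^2}.\tag{4}$$

If $p$ is homogeneous and each $Z_k:=\int_{x_k>0}p$ is positive and finite, then $\int_{x_k>t}p=e^{-t}Z_k$. With $\xi_k:=\log(Z_k/Z_d)$, the function $p(\cdot+\xi)$, normalized on $\mathcal X$, therefore defines a multivariate Pareto distribution. We call it the *standardization* of $p$.

On the logarithmic scale, a member of $\mathcal Q$ has density $e^{-G}$, where
$$G(x)=\sum_is_i(x_i)+\sum_{i<j}\theta_{ij}\tau_i(x_i)\tau_j(x_j).$$
We call $G$ *pairwise* and $(s,\tau,\theta)$ a *representation* of $G$. The matrix $\theta$ is taken symmetric with zero diagonal. For fixed $i$,
$$G(r,z)=s_i(r)+\tau_i(r)m(z)+\chi(z),\qquad m(z):=\sum_j\theta_{ij}\tau_j(z_j),\tag{5}$$
where $\chi$ collects the terms free of $r$. For any $\lambda_i\ne0$ and $b_i$, an *equivalent* representation of $G$ is given by
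$$\tau_i\mapsto\frac{\tau_i-b_i}{\lambda_i},\qquad \theta_{ij}\mapsto\lambda_i\lambda_j\theta_{ij},\qquad s_i\mapsto s_i+\Big(\sum_j\theta_{ij}b_j\Big)\tau_i+\text{const}_i,\tag{6}$$
where only the sum of the constants is prescribed.

Finally, let $I:=[0,1]$, $B:=I^d$ and $\|u\|_E:=\int_E\min(1,|u|)$. This functional is subadditive, satisfies $\|au\|_E\le\max(1,|a|)\|u\|_E$, and metrizes convergence in measure on bounded sets. It is linked to $D$ by
$$\tfrac12\min(1,|u-v|)\le\frac{|e^{-u}-e^{-v}|}{\max(e^{-u},e^{-v})}\le\min(1,|u-v|).\tag{7}$$

### 2.1 Proof of Lemma 1

Both families lie in $\mathcal Q$. Conversely, let $P$ have density $e^{-H}$ on the logarithmic scale, and suppose $D(P,\mathcal Q)=0$. Then some pairwise functions $G_n$ converge to $H$ almost everywhere on $(0,\infty)^d$.

#### 2.1.1 The limit is pairwise

First, $H$ does not split on $(0,\infty)^d$ into a function of $x_U$ plus a function of $x_{U^c}$, for any proper non-empty $U$. Otherwise, with inequalities read componentwise, we would have for all $t>0$
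$$e^{-t}P(X>0)^2=P(X>t)P(X>0)=P(X_U>t,X_{U^c}>0)\,P(X_U>0,X_{U^c}>t)\le e^{-2t}.$$
This is impossible since $P(X>0)>0$. The following result thus applies.

**Lemma 4.** *Let $J$ be an interval, and let pairwise functions $G_n$ converge almost everywhere on $J^d$ to a finite function $H$. Suppose that for no $i$ is $H$ almost everywhere a function of $x_i$ plus a function of $x_{\setminus i}$. Then any representations of the $G_n$ are equivalent to representations that converge almost everywhere. Each limiting $\tau_i$ has the form $H(\cdot,z)-H(\cdot,z')$ and is not almost everywhere constant.*

*Proof.* Fix $i$. For almost every $z$, we have $G_n(\cdot,z)\to H(\cdot,z)$ almost everywhere. By assumption, there are two such points $z,z'$ for which $H(\cdot,z)-H(\cdot,z')$ is not almost everywhere constant. By (5), $G_n(\cdot,z)-G_n(\cdot,z')$ is an affine function of $\tau_{i,n}$, and its slope must be non-zero for large $n$. Take it as the new $\tau_{i,n}$.

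The mixed difference of $G_n$ in coordinates $i,j$ equals
$$\theta_{ij,n}\{\tau_{i,n}(x_i)-\tau_{i,n}(x_i')\}\{\tau_{j,n}(x_j)-\tau_{j,n}(x_j')\}$$
and converges almost everywhere. The last two factors have non-zero limits on a set of positive measure, so $\theta_n$ converges. Hence $\sum_is_{i,n}(x_i)$ converges almost everywhere. Choose a point $x^*$ such that it converges at $x^*$ and almost everywhere on each coordinate line through $x^*$. Redistribute constants so that $s_{i,n}(x_i^*)$ does not depend on $i$. Then each $s_{i,n}$ converges almost everywhere. ∎

Thus $H$ has a representation $(s,\tau,\theta)$, valid almost everywhere on $(0,\infty)^d$. Since $H$ does not split, in any such representation the graph of $\theta$ is connected and no $\tau_i$ is almost everywhere constant.

#### 2.1.2 The statistics are affine or exponential

Fix $i$ and $t\ge0$. Write the identity $H(x+t\mathbf 1)=H(x)+t$ in the form (5), at two generic points $z$ with different values of $m(z)$. Subtracting shows that $\tau_i(\cdot+t)\in\operatorname{span}(1,\tau_i)$ modulo null functions. It follows that $s_i(\cdot+t)\in\operatorname{span}(1,\tau_i,s_i)$.

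We now use the classical argument for the equation of Levi-Civita (1913). If $F$ is a basis of either space, then $F(\cdot+t)=M(t)F$ almost everywhere, for a matrix semigroup $M$. Translation is continuous for local convergence in measure, so $M$ is continuous, and $M(t)=e^{tW}$ for some matrix $W$. By Fubini's theorem, $F(r)=e^{rW}v$ almost everywhere, for some vector $v$. We may therefore take $s_i$ and $\tau_i$ smooth, with $\tau_i'\in\operatorname{span}(1,\tau_i)$. Consequently $\tau_i'(r)=k_ie^{a_ir}$ with $k_i\neq0$.

The derivative $\partial_i\partial_jH=\theta_{ij}k_ik_je^{a_ix_i+a_jx_j}$ is invariant under translation along $\mathbf 1$, so
$$\theta_{ij}(a_i+a_j)=0.\tag{8}$$
By connectedness, either all $a_i$ vanish, or the graph is bipartite and $a_i=\pm\alpha$ on its two sides, with $\alpha>0$. Subtract from $H$ suitable multiples of the functions $(x_i-x_j)^2$ in the first case, and of $e^{\alpha(x_i-x_j)}$ in the second. What remains has the form $\sum_ih_i(x_i)$ with $\sum_ih_i'(x_i)=1$, so it is affine. The resulting formula for $H$ extends to $\mathcal X$ by homogeneity.

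In the second case, $P$ is bipartite power. In the first, $H$ has the form (3). Integrability over $\{x_d>0\}$ makes its quadratic part positive definite on $\{x_d=0\}$, so $P\in\mathcal H$. ∎

In a family with common statistics $T_i$, the numbers $a_i$ are also common, and (8) holds for every member. If the union of the members' graphs contains an odd cycle, all $a_i$ vanish. This includes the theorem of Lalancette (2023).

### 2.2 Proof of Lemma 2

Let $p$ and $p_0=e^{-H_0}$ be the homogeneous densities of $P$ and $P_0$. Choose a member of $\mathcal Q$ whose density $q=e^{-G}$ satisfies $\int_{\mathcal X}|p-q|\le\varepsilon$. Constants, including those in $O(\cdot)$, depend only on $P_0,\gamma,K$. The symbol $o(1)$ denotes a quantity that tends to zero with $\delta$, uniformly in all other choices.

We repeatedly evaluate approximate identities at *good points*. By Markov's inequality, if a bounded number of functions are small in $\|\cdot\|_J$, then each subinterval of $J$ of length $1/8$ contains a point where each function is at most a constant times its own bound.

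#### 2.2.1 A pairwise function near $H_0$ determines its representation stably

The function $H_0$ has a representation $(s^0,\tau^0,\theta^0)$ with $s_i^0$ quadratic, $\tau_i^0=\mathrm{id}$, and $\theta^0_{ij}=\Theta_{ij}$ for $i\ne j$. Call a representation *$\kappa$-close* if all of $\|s_i-s_i^0\|_I$, $\|\tau_i-\mathrm{id}\|_I$ and $|\theta_{ij}-\theta_{ij}^0|$ are at most $\kappa$.

For each $\kappa>0$, every representation of a pairwise function sufficiently near $H_0$ in $\|\cdot\|_B$ is equivalent to a $\kappa$-close one. Otherwise, apply Lemma 4 to an almost everywhere convergent subsequence of counterexamples. The limiting $\tau_i$ are non-constant and affine, so one further change (6) makes the limit $(s^0,\tau^0,\theta^0)$, a contradiction.

The next lemma turns this continuity into a linear bound, even though the functions are compared only on part of $B$.

**Lemma 5.** *There are $c_0,C>0$ with the following property. Let $A\subset B$ be a Borel set all of whose sections $A_{i,r}:=\{z:(r,z)\in A\}$, $r\in I$, have measure at least $1-c_0$. Let $|H-H_0|\le1$ on $A$. Let $G$ have a $c_0$-close representation $(s,\tau,\theta)$, let $\tilde G$ be pairwise with $\|\tilde G-H_0\|_B\le c_0$, and suppose that $\|G-H\|_A+\|\tilde G-H\|_A\le\eta$. Then:*

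*(a) $|s_i|+|\tau_i|\le C$ outside a subset of $I$ of measure at most $C\eta$;*

*(b) every representation of $\tilde G$ is equivalent to one for which, with some constants $g_i$,*
$$\|\tilde\tau_i-\tau_i\|_I+\|\tilde s_i-s_i-g_i\|_I+|\tilde\theta_{ij}-\theta_{ij}|\le C\eta.$$

*Proof.* There is $c_1>0$ such that, for small $\kappa$, every $\kappa$-close representation satisfies
$$\operatorname{Leb}\Big\{z\in I^{d-1}:\Big|v_0+\sum_{j\ne i}v_j\tau_j(z_j)\Big|\ge c_1|v|\Big\}\ge\tfrac12\qquad\text{for all }i\text{ and }v.\tag{9}$$
Indeed, for $\tau_j=\mathrm{id}$ this holds with $2c_1$ and $3/4$, by compactness of the unit sphere. In general, $|\tau_j-\mathrm{id}|\le\sqrt\kappa$ outside a set of measure $\sqrt\kappa$.

Fix a small $\kappa$. Take $c_0\le\min(\kappa,1/12)$ so small that the representation of $\tilde G$ can also be assumed $\kappa$-close. The rows of $\theta$ and $\tilde\theta$ have norms bounded below, since the graph of $P_0$ is connected.

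In (5), $|\chi|\le C$ on a set of measure at least $7/8$. By (9), for every $r$,
$$|G(r,z)|\ge c\{|s_i(r)|+|\tau_i(r)|\}-C$$
on a subset of $A_{i,r}$ of measure at least $1/4$. If $|s_i(r)|+|\tau_i(r)|$ exceeds a large constant, then $|G-H|\ge1$ on that subset. Fubini's theorem gives (a), and the same conclusion holds for $\tilde G$.

Replace both representations by $(s_i^0,\mathrm{id})$ on their exceptional sets. This changes each relevant $\|\cdot\|$-distance by $O(\eta)$. We may thus assume that all functions are bounded by $C$, and then $E:=G-\tilde G$ satisfies $\int_A|E|\le C\eta$.

For each $i$, Markov's inequality provides $r_1\in[0,1/3]$ and $r_2\in[2/3,1]$ such that, for $l=1,2$,
$$\int_{A_{i,r_l}}|E(r_l,z)|\,dz\le C\eta,\qquad|\tau_i(r_l)-r_l|\le\sqrt\kappa,\qquad|\tilde\tau_i(r_l)-r_l|\le\sqrt\kappa.$$
Apply a change (6) to $\tilde G$ so that $\tilde\tau_i(r_l)=\tau_i(r_l)$ for all $i$ and $l$. Its coefficients $\lambda_i^{\pm1},b_i$ are bounded, so all functions remain bounded.

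Now fix $i$. By (5),
$$E(r,z)=(s_i-\tilde s_i)(r)+(\tau_i-\tilde\tau_i)(r)m(z)+\tilde\tau_i(r)(m-\tilde m)(z)+(\chi-\tilde\chi)(z).$$
The second term vanishes at $r_1$ and $r_2$. Solving the two resulting equations gives constants $\nu_1,\nu_2$ such that
$$|m-\tilde m-\nu_1|+|\chi-\tilde\chi-\nu_2|\le Ce,\qquad e(z):=|E(r_1,z)|+|E(r_2,z)|.\tag{10}$$
On $Z:=A_{i,r_1}\cap A_{i,r_2}$ we have $\int_Ze\le C\eta$. With $\psi:=s_i-\tilde s_i+\nu_1\tilde\tau_i+\nu_2$, it follows that
$$|\psi(r)+(\tau_i-\tilde\tau_i)(r)m(z)|\le|E(r,z)|+Ce(z).$$
Integrate over $z\in Z\cap A_{i,r}$, a set of measure at least $3/4$. Using (9) and then integrating over $r$, we obtain
$$\int_I\big(|\psi|+|\tau_i-\tilde\tau_i|\big)\le C\eta.$$
This holds for every $i$, so (10) gives $\int_Z|\sum_j(\theta_{ij}-\tilde\theta_{ij})\tau_j(z_j)-\nu_1|\,dz\le C\eta$. By (9), both $\theta_{ij}-\tilde\theta_{ij}$ and $\nu_1$ are $O(\eta)$. The bound on $\psi$ completes the proof of (b). ∎

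#### 2.2.2 Translations act almost affinely on the statistics

Let $A:=\{x\in B:p_0/2\le p\le2p_0\}$, and let $H:=-\log p$ on $A$. Every section of $A$ has measure at least $1-C\delta$. To see this, translate the points $(r,z)\in B\setminus A$, for fixed $r$, by $t\mathbf 1$ with $t\in I$. They sweep out a subset of $[0,2]^d$ of measure $1-\operatorname{Leb}(A_{i,r})$. On this subset $|p-p_0|\ge p_0/2\ge c$, because $p/p_0$ is invariant along $\mathbf 1$.

For $t\ge0$, the function $G_t:=G(\cdot+t\mathbf 1)-t$ is pairwise. Homogeneity gives $\int_B|e^{-G_t}-p|\le e^t\varepsilon$. By (7),
$$\|G_t-H\|_A\le Ce^t\varepsilon,\qquad\|G_t-H_0\|_B\le C(\delta+e^t\varepsilon).\tag{11}$$
Fix an $o(1)$-close representation of $G$. Call $t$ *admissible* if $e^t\varepsilon$ is below a sufficiently small constant. For admissible $t$, apply Lemma 5 to $G$ and $G_t$. By (6), there are numbers $\lambda_i(t)\neq0$, $b_i(t)$ and $g_i(t)$ such that, with
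$$\tau_i^t:=\frac{\tau_i(\cdot+t)-b_i(t)}{\lambda_i(t)},\qquad\beta_i(t):=\sum_j\theta_{ij}b_j(t),$$
we have
$$\|\tau_i^t-\tau_i\|_I\le Ce^t\varepsilon,\tag{12}$$
$$\|s_i(\cdot+t)+\beta_i(t)\tau_i(\cdot+t)-g_i(t)-s_i\|_I\le Ce^t\varepsilon,\tag{13}$$
$$|\theta_{ij}\{\lambda_i(t)\lambda_j(t)-1\}|\le Ce^t\varepsilon.\tag{14}$$
At $t=0$ we take $\lambda_i=1$ and $b_i=g_i=0$.

Let $h\in[0,1/2]$. Evaluating (12) and (13) at good points of $[0,1/8]$ and $[3/8,1/2]$ gives
$$\lambda_i(h)=1+o(1),\qquad b_i(h)=h+o(1),\qquad g_i(h)=O(1).\tag{15}$$
Together with Lemma 5(a) and the case $t=1/2$ of (12) and (13), this yields
$$|s_i|+|\tau_i|\le C\quad\text{outside a subset of }[0,3/2]\text{ of measure }O(\varepsilon).\tag{16}$$

If $t+h$ is admissible, then by definition
$$\tau_i^t(r+h)=\frac{\lambda_i(t+h)}{\lambda_i(t)}\,\tau_i^{t+h}(r)+\frac{b_i(t+h)-b_i(t)}{\lambda_i(t)}.$$
At good points $r\in[0,1/2]$, the left side is $\lambda_i(h)\tau_i(r)+b_i(h)+O(e^t\varepsilon)$, while $\tau_i^{t+h}(r)=\tau_i(r)+O(e^t\varepsilon)$ and $\tau_i(r)=r+o(1)$. Two separated good points therefore give
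$$\frac{\lambda_i(t+h)}{\lambda_i(t)}=\lambda_i(h)+O(e^t\varepsilon),\qquad\frac{b_i(t+h)-b_i(t)}{\lambda_i(t)}=b_i(h)+O(e^t\varepsilon).\tag{17}$$

#### 2.2.3 The multipliers are close to one

We claim that
$$\lambda_i(h)=1+O(\zeta),\qquad h\in[1/4,1/2].\tag{18}$$
Fix such an $h$. By (14) and (15), $\log\lambda_i(h)+\log\lambda_j(h)=O(\varepsilon)$ on each edge of the graph of $P_0$. In case (i), every vertex lies on a closed walk of odd length. An alternating sum along this walk proves (18).

In case (ii), connectedness gives $\log\lambda_i(h)=\pm\alpha+O(\varepsilon)$ for $i\in V_\pm$, where $0\le\alpha=o(1)$ and $V_\pm$ are the two sides, suitably named. We show that if $\alpha$ is too large, then $q$ cannot have mass one. Put
$$\phi(r):=e^r-1-r,\qquad\Phi(u):=\sum_{i\in V_+,\,j\in V_-}\Theta_{ij}\phi(u_i-u_j).$$
Take $i_0\in V_+$ and $j_0\in V_-$ with $\Theta_{i_0j_0}>0$. Let $u_{i_0}=2N$, $u_{j_0}=0$, and let all other coordinates equal $N$. Then $\Phi(u)\ge\Theta_{i_0j_0}\phi(2N)-Ce^N\ge1$ for a constant $N$ depending only on $\Theta$.

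Suppose that $\alpha>2N/\log(1/\varepsilon)$. For integers $0\le k\le2N/\alpha$, we have $k\le\log(1/\varepsilon)$ and $e^{kh}\varepsilon\le\sqrt\varepsilon$. Define $\psi_i(v):=\pm(e^{\pm v}-1)$ for $i\in V_\pm$. Iterating (17) and using (15), we find, uniformly in this range,
$$\lambda_i(kh)=\psi_i'(k\alpha)+o(1),\qquad b_i((k+1)h)-b_i(kh)=h\psi_i'(k\alpha)+o(1).$$
A Riemann sum of mesh $\alpha$ then gives
$$\alpha b_i(kh)=h\psi_i(k\alpha)+o(1).$$

By (12), (13) and (16), outside a subset of $[kh,kh+1]$ of measure $O(\sqrt\varepsilon)$,
$$\tau_i=b_i(kh)+O(1),\qquad s_i=g_i(kh)-\beta_i(kh)\tau_i+O(1).\tag{19}$$
Consecutive intervals overlap in length at least $1/2$. Comparing (19) at a point where it holds for both $k$ and $k+1$ gives
$$g_i((k+1)h)-g_i(kh)=\{\beta_i((k+1)h)-\beta_i(kh)\}\,b_i(kh)+O(1).$$
Summing over $k$, we obtain
$$\alpha^2g_i(kh)=h^2\sum_{j\ne i}\Theta_{ij}\int_0^{k\alpha}\psi_i\psi_j'+o(1).$$
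Wherever (19) holds, integration by parts now yields
$$\alpha\tau_i=h\psi_i(k\alpha)+o(1),\qquad\alpha^2s_i=-h^2\sum_{j\ne i}\Theta_{ij}\int_0^{k\alpha}\psi_i'\psi_j+o(1).$$

For $i\in V_+$ and $j\in V_-$, direct calculation shows that
$$\psi_i(u_i)\psi_j(u_j)-\int_0^{u_i}\psi_i'\psi_j-\int_0^{u_j}\psi_j'\psi_i=-\phi(u_i-u_j).$$
Take $k_i:=\lfloor u_i/\alpha\rfloor$. On at least half of the unit cube $\prod_i[k_ih,k_ih+1]$, we conclude that
$$\alpha^2G=-h^2\Phi(u)+o(1)\le-1/32.$$
Hence $1=\int_{\mathcal X}q\ge\frac12e^{1/(32\alpha^2)}$, which is false for small $\delta$. So $\alpha\le2N/\log(1/\varepsilon)$, and (18) follows.

#### 2.2.4 The function $G$ is almost quadratic on the unit cube

**Lemma 6.** *Let $u$ be measurable on $[0,3/2]$, with $|u|\le M$ outside a set of measure $\eta$. Suppose that for each $h\in[1/4,1/2]$, the function $u(\cdot+h)-u$ is within $\eta$ of a constant in $\|\cdot\|_I$. Then $u$ is within $C_M\eta$ of an affine function in $\|\cdot\|_I$.*

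*Proof.* Set $u=0$ on the exceptional set. The constants can then be taken in $[-2M,2M]$, so each $u(\cdot+h)-u$ is within $C_M\eta$ of its mean in $L^1(I)$. Let $U(r):=4\int_{1/4}^{1/2}u(r+h)\,dh$. Both $U-u$ and $U'=4\{u(\cdot+\frac12)-u(\cdot+\frac14)\}$ are within $C_M\eta$ of constants in $L^1(I)$. Integrating the second approximation and combining it with the first proves the claim. ∎

By (12), (16) and (18), Lemma 6 applies to $\tau_i$ with $\eta=O(\zeta)$. The resulting affine function has coefficients within $o(1)$ of those of the identity. Apply the corresponding change (6) to the representations of $G$ and of every $G_t$. This leaves $\lambda_i(t)$ unchanged and, in view of (16), preserves (12)–(18) with the new $b_i$ and $g_i$. We may therefore assume that
$$\|\tau_i-\mathrm{id}\|_I\le C\zeta.$$

Let $h\in[1/4,1/2]$. Evaluating (12) at a good point gives $b_i(h)=h+O(\zeta)$, and hence $\|\tau_i(\cdot+h)-\mathrm{id}-h\|_I\le C\zeta$. By (13), Lemma 6 applies to $s_i(r)+\frac12r^2\sum_j\theta_{ij}$. Thus $\|s_i-\sigma_i\|_I\le C\zeta$ for a polynomial
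$$\sigma_i(r)=-\tfrac12r^2\sum_j\theta_{ij}+\hat\ell_ir+\text{const}.$$
The function $H_1(x):=\sum_i\sigma_i(x_i)+\sum_{i<j}\theta_{ij}x_ix_j$ then satisfies $\|G-H_1\|_B\le C\zeta$.

The set $A\cap[0,1/2]^d$ has measure bounded below. On it, $G_{1/2}-G$ is within $O(\varepsilon)$ of zero by (11), and within $O(\zeta)$ of $(\hat\ell^\top\mathbf 1-1)/2$. After changing $\hat\ell_1$ by $O(\zeta)$, we may assume that $\hat\ell^\top\mathbf 1=1$. Now $H_1$ has the form (3), with coefficients within $o(1)$ of those of $H_0$. In particular, $p_1:=e^{-H_1}$ is homogeneous and satisfies (4).

#### 2.2.5 The approximation extends to large cubes

For an integer $L\ge1$, put $\eta:=\zeta+e^L\varepsilon$. We claim that
$$\|\tau_i-\mathrm{id}\|_{[0,L]}+\|s_i-\sigma_i\|_{[0,L]}\le CL^5\eta.\tag{20}$$
The left side is at most $2L$, so we may assume that $L^4\eta$ is below a small constant. Then every $t\le L$ is admissible.

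For multiples $t\le L$ of $1/2$, iterating (17) with $h=1/2$ gives $\lambda_i(t)=1+O(L\eta)$ and $b_i(t)=t+O(L^2\eta)$. By (12),
$$\|\tau_i-\mathrm{id}\|_{[t,t+1]}\le CL^2\eta.$$
Moreover, $\beta_i(t)=t\sum_j\theta_{ij}+O(L^2\eta)$, and $\sigma_i(r+t)-\sigma_i(r)+tr\sum_j\theta_{ij}$ does not depend on $r$. Hence (13) shows that $s_i-\sigma_i$ is within $CL^3\eta$ of a constant in $\|\cdot\|_{[t,t+1]}$. The first constant can be taken to be zero. Consecutive constants differ by $O(L^3\eta)$, since the intervals overlap. All the constants are therefore $O(L^4\eta)$, and summing over $t$ proves (20).

#### 2.2.6 The distribution $P$ is close to the Hüsler–Reiss family

Let $e_i:=\min(1,|\tau_i-\mathrm{id}|)+\min(1,|s_i-\sigma_i|)$. On $[0,L]^d$ we have $\min(1,|G-H_1|)\le CL\sum_ie_i(x_i)$. Using (7) and $q\le p+|p-q|$, we obtain there
$$|p-p_1|\le2|p-q|+CL(p+p_1)\sum_ie_i(x_i).\tag{21}$$

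For an integer $l\ge0$, define
$$E_l:=\{x\in\mathcal X:l\le R(x)<l+1\},\qquad W_l:=\{x\in E_l:l+1<\max x\le l+2\}.$$
Then $W_l\subset[0,l+2]^d$. Under any homogeneous density on $\mathcal X$, the variable $\max x$ is standard exponential and independent of $x-(\max x)\mathbf 1$. Thus, for homogeneous $w$ integrable on $\mathcal X$,
$$\int_{E_l}w=\frac{e^{l+1}}{1-e^{-1}}\int_{W_l}w,\qquad\int_{W_l}w(x)e_i(x_i)\,dx\le2\Big(\int_0^{l+2}e_i\Big)\int_{W_l}w.$$
Apply the first relation to $|p-p_1|$, and both relations to $p+p_1$. With (20) and (21), this gives
$$\int_{E_l}|p-p_1|\le Ce^l\varepsilon+C(l+2)^6(\zeta+e^l\varepsilon)\int_{E_l}(p+p_1).$$
The last integral is at most $Ce^{-\gamma l}$, by the moment bound and (4). Summing over $l\le\log u$ proves (2).

The mass of $p+p_1$ on $\mathcal X\cap\{R>\log u\}$ is at most $Cu^{-\gamma}$. Choosing $u=\varepsilon^{-1/(1+\gamma)}$, we get
$$\Delta:=\int_{\mathcal X}|p-p_1|\le C(\zeta+\varepsilon^{\gamma/(1+\gamma)}).$$
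The numbers $\int_{x_k>0}p$ are equal and at least $1/d$. Standardizing $p_1$ therefore involves a shift of size $O(\Delta)$. By (4), the shift and the subsequent normalization change $p_1$ by $O(\Delta)$ in $L^1(\mathcal X)$. The result is a Hüsler–Reiss distribution within $O(\Delta)$ of $P$. ∎

### 2.3 Proof of Lemma 3

#### 2.3.1 A discontinuous statistic can hide a distant component

Let $P_0\in\mathcal H$ be arbitrary, and let $\mathbf e$ be the first coordinate vector. For small $\rho>0$ and large $L$ and $b$, define
$$\tilde p(x):=p_0(x)+\rho p_0(x+L\mathbf e),\qquad\tilde q(x):=\begin{cases}p_0(x),&x_1>-b,\\ \rho p_0(x+L\mathbf e),&x_1\le-b.\end{cases}$$
The function $\tilde p$ is homogeneous. The function $-\log\tilde q$ is pairwise, with $\tau_1(r)=r+L\,1\{r\le-b\}$ and $\tau_j=\mathrm{id}$ for $j\ne1$.

Let $P$ be the standardization of $\tilde p$. Its shift is $O(\rho)$ and its normalizing constant is $1+O(\rho)$. By (4),
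$$D(P,P_0)\le C\rho,\qquad M_\gamma(P)\le M_\gamma(P_0)+C\rho e^{\gamma L}.$$
Applying the same shift to $\tilde q$ and normalizing gives a member of $\mathcal Q$. Therefore
$$D(P,\mathcal Q)\le C\int_{\max x>-1}(\tilde p-\tilde q)\le Ce^{-cb^2}+C\rho e^{b-L}.\tag{22}$$

On the other hand, the second component gives $P(R>L/2)\ge c\rho$. All Hüsler–Reiss distributions in a small fixed neighborhood of $P_0$ satisfy (4) uniformly. Indeed, their Gaussian laws of $(X_i-X_d)_{i<d}$ given $X_d>0$ are close in total variation, and so are their parameters. These distributions give mass at most $Ce^{-cL^2}$ to $\{R>L/2\}$. The remaining Hüsler–Reiss distributions are bounded away from $P$ when $\rho$ is small. Hence
$$D(P,\mathcal H)\ge c\rho-Ce^{-cL^2}.\tag{23}$$

Take $\rho=e^{-\gamma L}/L$, and let $b$ be a large constant times $\sqrt L$. For large $L$, we have $P\in\mathcal N$ and
$$D(P,\mathcal Q)\le e^{-(1+\gamma)L+C\sqrt L},\qquad D(P,\mathcal H)\ge ce^{-\gamma L}/L.$$
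Choosing $L$ so that the first bound equals $\varepsilon$ proves the lower bound in (i).

If instead $\rho$ is small and fixed, $b=L/2$ and $L\to\infty$, then (22) tends to zero while (23) does not. This proves the last assertion of the lemma.

#### 2.3.2 A bipartite Hüsler–Reiss density can be deformed

Suppose that the graph of $P_0$ is bipartite, with sides $V_\pm$. For $\alpha>0$, put $\phi_\alpha(r):=(e^{\alpha r}-1-\alpha r)/\alpha^2$. Define $H_\alpha$ by replacing $(x_i-x_j)^2/2$ in (3) with $\phi_\alpha(x_i-x_j)$, for $i\in V_+$ and $j\in V_-$. Then $H_\alpha$ is pairwise, $e^{-H_\alpha}$ is homogeneous, and $H_\alpha\to H_0$ locally uniformly as $\alpha\to0$.

In case (iii), let $\tilde p_\alpha:=e^{-H_\alpha}$. The function $H_\alpha$ is convex, and $H_0$ grows quadratically on $\{x_d=0\}$. Compare the two on a large sphere in that hyperplane, and use convexity along rays. For small $\alpha$, this gives $\tilde p_\alpha\le Ce^{-\max x-(\gamma+1)R}$.

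In case (ii), let $\tilde p_\alpha$ equal $e^{-H_\alpha}$ on $\{R\le\kappa/\alpha\}$ and $p_0$ elsewhere. On the first set, $|H_\alpha-H_0|\le C\alpha R^3\le C\kappa R^2$. For a small fixed $\kappa>0$, it follows that $\tilde p_\alpha\le Ce^{-\max x-cR^2}$.

In both cases, let $P_\alpha$ be the standardization of $\tilde p_\alpha$. By dominated convergence, its shift $\xi$ tends to zero, $D(P_\alpha,P_0)\to0$ and $M_\gamma(P_\alpha)\to M_\gamma(P_0)$. Thus $P_\alpha\in\mathcal N$ for small $\alpha$.

The density of $P_\alpha$ is bounded below on $B$. By (7),
$$D(P_\alpha,\mathcal H)\ge c\inf_\Pi\|H_\alpha(\cdot+\xi)-\Pi\|_B,$$
where $\Pi$ ranges over polynomials of degree at most two. Choose an edge $\{i,j\}$, and take two finite differences in $x_i$ and one in $x_j$, each with step $1/4$. This annihilates $\Pi$ and the terms of all other edges. Since $\phi_\alpha'''(r)=\alpha e^{\alpha r}$, what remains has absolute value at least $c\alpha$ on $[0,1/2]^d$. Subadditivity of $\|\cdot\|$ gives
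$$D(P_\alpha,\mathcal H)\ge c\alpha.\tag{24}$$

In case (iii), $P_\alpha\in\mathcal Q$, so (24) proves that $\omega(0)>0$.

In case (ii), the negative log-density of $P_\alpha$ is pairwise on the cube $J^d$, where $J:=[-\kappa/(3\alpha),\kappa/(3\alpha)]$. The complement of this cube has $P_\alpha$-probability at most $Ce^{-c/\alpha}$. The conditional law on the cube is a limit of members of $\mathcal Q$: set $\tau_i(r)=0$ and $s_i(r)=n+|r|$ for $r\notin J$, and let $n\to\infty$. Consequently $D(P_\alpha,\mathcal Q)\le Ce^{-c/\alpha}$. Taking $\alpha$ to be a large constant times $1/\log(1/\varepsilon)$ in (24) proves the lower bound in (ii). ∎
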